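# A NEARLY SHARP NORMAL APPROXIMATION FOR THE LIMITING DISTRIBUTION OF THE DEEPEST POINT IN ELLIPTICAL MODELS

Claude

*Autonomous unpublished manuscript*

The limiting distribution of Tukey's deepest point in $R^p$, obtained by Bai and He, is defined through a max–min problem for a Gaussian process on the sphere. For elliptical models we show that the standardized limit is the sum of a standard normal vector and an independent remainder whose mean squared length lies between $1/4$ and $C\log^2p$. Its total variation distance from the $p$-variate standard normal law is of order $p^{-1/2}$, and the loss of efficiency at the normal model is of order $1/p$, in both cases up to a factor $\log^2p$. For normal samples with $p\to\infty$ and $p^4\log^3n/n\to0$, the deepest point and the sample mean become indistinguishable in total variation, even jointly with the sample covariance matrix. We also obtain a linear representation for maximal depth regression through the origin, with normal design and a Lipschitz error density, when $p\to\infty$ and $p^3\log^3n/n\to0$.

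*Key words and phrases.* Confidence ellipsoid, efficiency, half-space depth, increasing dimension, regression depth, spin glass, total variation.

**1. Introduction.** The deepest point of Tukey (1975) and the maximal depth regression of Rousseeuw and Hubert (1999) extend the median to several dimensions while keeping its equivariance and much of its robustness; see Donoho and Gasko (1992). They do not keep its simple distribution theory. This paper determines, up to logarithms, how much of that theory is lost for the deepest point at elliptical models.

We begin with the known limit. The depth of $x\in R^p$ in a sample $X_1,\dots,X_n$ is the least number of observations in a closed half-space containing $x$. Let $T_n$ be the centroid of the points of maximal depth. Suppose that $\Sigma^{-1/2}(X_i-\theta)$ is spherically symmetric, and let $f_0$ be the density of one of its coordinates at zero. Let $S$ be the unit sphere of $R^p$, and let $W$ be the centered Gaussian process on $S$ with covariance $\arcsin(u\cdot v)$. Under the regularity conditions (N1)–(N3) of Bai and He (1999), their Theorem 4.1 gives, for fixed $p$,

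$$
\sqrt{2\pi n}\,f_0\,\Sigma^{-1/2}(T_n-\theta)\ \Rightarrow\ T=\operatorname*{argmax}_{t\in R^p}\ \min_{u\in S}\,\{W(u)-u\cdot t\}. \tag{1.1}
$$

The case $p=2$ is due to Nolan (1999), and Massé (2002) weakened the assumptions. Limits of the same type occur for the projection median of Zuo (2003).

Bai and He pointed out that such limits are awkward for inference. Formula (1.1) reveals neither the efficiency of $T_n$ nor how to calibrate a confidence region. Later work has mostly concerned the size of the error. Chen, Gao and Ren (2018) proved the rate $\sqrt{p/n}$, Gao (2020) proved it for regression, and Minsker and Shen (2024) refined it for anisotropic $\Sigma$. Minsker and Yao (2026) recovered a normal limit by changing the estimator: they apply depth to the means of growing subsamples. We know of no published bound that makes the non-normal part of $T$ smaller than $\sqrt p$, which is the order of $T$ itself.

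Our main result is that this part is bounded, up to a logarithm. We write $T=Z+Y$, with $Z$ standard normal and independent of $Y$, and prove

$$
\tfrac14\le E|Y|^2\le C\log^2p. \tag{1.2}
$$

The precision matters. A bound $|Y|=o_P(\sqrt p)$ would settle the behavior of a single coordinate, but it would not justify a confidence ellipsoid. The spread of $|Z|^2$ is of order $\sqrt p$, so the chi-square calibration requires $|Y|=o_P(p^{1/4})$. From (1.2) we obtain a normal approximation that holds over all Borel subsets of $R^p$, at a rate that is sharp up to logarithms.

The proof treats the nonlinear part of $W$ as a spherical spin glass. Three ideas come from that subject.

- Chatterjee (2014) produced nearly orthogonal near-maximizers by maximizing perturbed copies of a field.
- Subag (2024) observed that averages over such points concentrate well enough for a union bound over the whole sphere.
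- Chen and Sen (2017) gave a variational formula for the maximum and used it to control the homogeneous components of the field at the maximizer.

The results on near-maximizers in Chen and Sen (2017), Eldan (2020) and Huang and Sellke (2023) have accuracy $o(\sqrt p)$ in our normalization. We need accuracy $p^{-1/2}\log p$, for a process that is not differentiable. We obtain it from a Cameron–Martin shift and two uses of rotation invariance.

Section 2 states the normal approximation and reduces it to a growth bound for the limiting depth function. Section 3 derives that bound from three lemmas. Section 4 treats samples whose dimension increases with their size. The longer proofs are in the Appendix. Throughout, $c$ and $C$ are positive constants that do not depend on $p$ or $n$ and may change from line to line.

**2. Normal approximation of the limiting distribution.** Put

$$
\xi(q)=\arcsin q-q=\sum_k a_kq^k .
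$$

Sums over $k$ always run over the odd integers $k\ge3$. We have $a_3=1/6$ and $a_k\asymp k^{-3/2}$. Let $J_k\in(R^p)^{\otimes k}$ be independent tensors with i.i.d. standard normal entries, and define

$$
H(u)=\sum_k\sqrt{a_k}\;J_k\cdot u^{\otimes k},\qquad |u|\le1. \tag{2.1}
$$

This process is odd, has covariance $\xi(u\cdot v)$, and is continuous by (A.1) below. We may take $W(u)=Z\cdot u+H(u)$, with $Z\sim N(0,I_p)$ independent of $H$. Define

$$
\Phi(y)=\max_{u\in S}\{H(u)-y\cdot u\},\qquad M=\Phi(0).
$$

Since $H$ is odd, the minimum in (1.1) equals $-\Phi(t-Z)$. Hence

$$
T=Z+Y,\qquad Y=\operatorname*{argmin}_y\Phi(y), \tag{2.2}
$$

where $Y$ is spherically symmetric and independent of $Z$. This is a decomposition of the kind given by Hájek's convolution theorem. Our arguments do not use uniqueness of the minimizer. The minimizers form a nonempty compact convex set, and $Y$ may be read as its centroid.

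**THEOREM 2.1.** *For every $p\ge2$, the remainder in (2.2) satisfies (1.2), and*

$$
\frac{c}{\sqrt p}\ \le\ d_{TV}(T,Z):=\sup_B|P(T\in B)-P(Z\in B)|\ \le\ \frac{C\log^2p}{\sqrt p}. \tag{2.3}
$$

REMARK 2.1. At the normal model, the asymptotic efficiency of $T_n$ relative to the mean is $e_p=p/E|T|^2$. Thus

$$
\frac1{4p+1}\le 1-e_p\le \frac{C\log^2p}{p}.
$$

At any elliptical model for which (1.1) holds, the ellipsoid

$$
\{\vartheta:\ 2\pi nf_0^2\,|\Sigma^{-1/2}(T_n-\vartheta)|^2\le\chi^2_{p,1-\alpha}\}
$$

has limiting coverage within $Cp^{-1/2}\log^2p$ of $1-\alpha$. This remains true when $\Sigma/f_0^2$ is estimated consistently.

The upper bounds come from the following growth property, proved in Section 3.

**THEOREM 2.2.** *For every $p\ge2$ there is a random variable $L\ge0$ with $EL^2\le C\log^2p$ such that, almost surely,*

$$
\Phi(y)\ge\Phi(0)+\frac{|y|-L}{96\sqrt p}\qquad\text{whenever }|y|\ge L. \tag{2.4}
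$$

We also need a standard second moment bound for normal mixtures. From now on, $U$ denotes one coordinate of a uniform point of $S$.

**LEMMA 2.1.** *If $V$ is spherically symmetric and independent of $Z$, and $B$ is a fixed matrix with operator norm $\|B\|$, then*

$$
d_{TV}(Z+BV,Z)\le E\min\{1,\|B\|^2|V|^2/\sqrt p\}.
$$

PROOF. By conditioning, assume $|V|=r$, and put $x=\|B\|^4r^4/p$. With $\tilde V$ an independent copy of $V$, the chi-square divergence equals $E\exp(BV\cdot B\tilde V)-1$. Since $Ee^{aU}\le e^{a^2/(2p)}$, this is at most $e^{x/2}-1$, and hence at most $x$ when $x\le1$. Total variation is bounded by the square root of the divergence. □

PROOF OF THEOREM 2.1. By (2.4), every minimizer of $\Phi$ has length at most $L$. This and Lemma 2.1 give both upper bounds.

For the lower bounds, let $V=p\int_SuH(u)\,du$, where $du$ is the uniform probability measure. By symmetry, $\operatorname{Cov}(V,H(u))=\kappa u$ and $\operatorname{Cov}(V)=\kappa I_p$, with

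$$
\kappa=pE\{U\xi(U)\}\ge\frac p6EU^4=\frac1{2(p+2)}.
$$

Thus $V$ is independent of the process $H(u)-V\cdot u$, of which $Y-V$ is a function. It follows that $E|Y|^2\ge p\kappa\ge1/4$. Anderson's inequality gives

$$
P(|T|^2\le p)\le P(|Z+V|^2\le p)\le P(\chi_p^2\le p-1/5),
$$

because $p\kappa/(1+\kappa)\ge1/5$. The $\chi^2_p$ density is at least $c/\sqrt p$ on $[p-1/5,p]$, which proves the lower bound in (2.3). □

**3. Near-maximal directions and growth of the limiting depth.** To prove (2.4), we show that every direction is positively correlated with some near-maximizer of $H$. We first construct a well-spread probability measure on near-maximizers.

A copy of $H$ will always mean a copy of the whole array $(J_k)$, and linear combinations of copies are formed entrywise. Each copy $G$ has an almost surely unique maximizer $u(G)$ on $S$, by Lemma 2.6 of Kim and Pollard (1990). Let $H,G_1,G_2$ be independent copies. For $0<s\le1$ put $\rho=\sqrt{1-s}$ and

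$$
H_i=\rho H+\sqrt s\,G_i,\qquad \tilde G_i=\sqrt s\,H-\rho G_i,\qquad i=1,2.
$$

For each $i$, the fields $H_i$ and $\tilde G_i$ are independent copies of $H$, and

$$
H=\rho H_i+\sqrt s\,\tilde G_i,\qquad G_i=\sqrt s\,H_i-\rho\tilde G_i. \tag{3.1}
$$

The first lemma says that a perturbation with $s\gg1/p$ moves the maximizer to a nearly orthogonal position.

**LEMMA 3.1.** *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all $p\ge2$ and $0<s\le1$,*

$$
P(|u(H)\cdot u(H_1)|>\varepsilon)\le C_\varepsilon e^{-c_\varepsilon sp}.
$$

Put $R=u(H_1)\cdot u(H_2)$. The fields $H_1,H_2$ have correlation $\rho^2$, and $1-\rho^4\ge s$, so the same bound holds for $P(|R|>\varepsilon)$. The next lemma reduces $R$ to the size it would have for independent uniform points.

**LEMMA 3.2.** *If $1/p\le s\le1$, then $ER^2\le 2/p+Ce^{-csp}$.*

For a probability measure $\nu$ on $S$, define

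$$
D(\nu)=\int(M-H)\,d\nu,\qquad
\sigma(\nu)^2=\iint\big\{(u\cdot v)^2+p\,I(|u\cdot v|>\tfrac12)\big\}\,\nu(du)\,\nu(dv).
$$

A measure for which both quantities are small could still lie in a hemisphere. The third lemma shows that the existence of one such measure nevertheless forces growth in every direction.

**LEMMA 3.3.** *There are constants $p_0,C_0$ such that, for $p\ge p_0$, the following holds on an event of probability at least $1-e^{-p}$. For every probability measure $\nu$ on $S$, inequality (2.4) is valid with*

$$
L=L(\nu):=C_0\big\{\sqrt p\,D(\nu)+\sqrt{p\log p}\;\sigma(\nu)\big\}.
$$

PROOF OF THEOREM 2.2. Since $\Phi(y)\ge|y|-M$, inequality (2.4) always holds with $L=2M$. Also $EM^4\le Cp^2$, by (A.1) and (A.2). We use this choice for bounded $p$ and on the exceptional event of Lemma 3.3, where it contributes at most $Cpe^{-p/2}$ to $EL^2$.

Otherwise we use $L(\nu)$, where $\nu$ is the conditional law of $u(H_1)$ given $H$, and $s=A\log p/p$. For a sufficiently large constant $A$, Lemmas 3.1 and 3.2 give

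$$
E\sigma(\nu)^2=ER^2+pP(|R|>1/2)\le C/p.
$$

By (3.1) and the inequality $H_1(u(H_1))\ge H_1(u(H))$,

$$
0\le M-H(u(H_1))\le sM-\rho\sqrt s\,G_1(u(H))-\sqrt s\,\tilde G_1(u(H_1)).
$$

By independence, both $G_1(u(H))$ and $\tilde G_1(u(H_1))$ are $N(0,\xi(1))$. Jensen's inequality yields

$$
ED(\nu)^2\le C(s^2p+s)\le Cp^{-1}\log^2p.
$$

Hence $EL(\nu)^2\le C\log^2p$. □

**4. Maximal depth estimators of increasing dimension.** We now let $p=p_n\to\infty$ and consider two models. In both, $\Sigma$ is an arbitrary positive definite matrix.

(L) $X_1,\dots,X_n$ are i.i.d. $N(\theta,\Sigma)$, with sample mean $\bar X$ and sample covariance matrix $\hat\Sigma$.

(R) $y_i=x_i\cdot\beta+e_i$, where the $x_i$ are i.i.d. $N(0,\Sigma)$. The errors are i.i.d. and independent of the design. They have median zero and a fixed Lipschitz density $f$ with $f(0)>0$.

Under (R), let $\hat\beta_n$ be a maximal depth fit through the origin, that is, a maximizer over $b\in R^p$ of $\inf_{u\in S}\sum_i\operatorname{sgn}(y_i-x_i\cdot b)\operatorname{sgn}(x_i\cdot u)$. Put

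$$
\delta_n=(p^3\log^3n/n)^{1/4}.
$$

**THEOREM 4.1.** *Suppose that $p\to\infty$ and $\delta_n\to0$. Under* (L),

$$
\sqrt n\,|\Sigma^{-1/2}(T_n-\bar X)|=O_P(\log p+\sqrt p\,\delta_n).
$$

*Under* (R),

$$
\Big|2f(0)\sqrt n\,\Sigma^{1/2}(\hat\beta_n-\beta)-\frac1{\sqrt n}\sum_{i=1}^n\operatorname{sgn}(e_i)\Sigma^{-1/2}x_i\Big|=O_P(\log p+\sqrt p\,\delta_n).
$$

Both remainders are $O_P(\log p)$ once $n\ge p^5\log^3n$, whereas the leading terms have length about $\sqrt p$. The linear term under (R) is the familiar one for least absolute deviations.

**THEOREM 4.2.** *Under* (L), *if $p\to\infty$ and $p^4\log^3n/n\to0$, then*

$$
d_{TV}\big((T_n,\hat\Sigma),(\bar X,\hat\Sigma)\big)\to0.
$$

*In particular, Hotelling's confidence ellipsoid keeps its nominal level asymptotically when it is centered at $T_n$.*

PROOF. By affine equivariance, take $\theta=0$ and $\Sigma=I_p$. The standardized residuals $\hat\Sigma^{-1/2}(X_i-\bar X)$ are jointly independent of $(\bar X,\hat\Sigma)$, and their joint law is invariant under a common rotation. Hence

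$$
\sqrt n\,(T_n-\bar X)=\hat\Sigma^{1/2}V_n,
$$

where $V_n$ is spherically symmetric and $V_n,\bar X,\hat\Sigma$ are independent. The extreme eigenvalues of $\hat\Sigma$ tend to 1 in probability. Since $p\delta_n^4\to0$, Theorem 4.1 gives $|V_n|^2=o_P(\sqrt p)$. Apply Lemma 2.1 conditionally on $\hat\Sigma$. □

REMARK 4.1. The growth conditions on $n$ come from a smoothing argument, and we do not claim that they are necessary. We do not know whether the logarithm in (1.2) can be removed. Our proofs depend on rotation invariance, so they cover neither nonelliptical distributions nor regression with an intercept.

## APPENDIX

We use two standard Gaussian estimates. Suppose that $0\le w_k\le Bk^{-5/4}$. On the unit ball, $|u^{\otimes k}-v^{\otimes k}|\le\min(2,k|u-v|)$. The series below therefore has increments of variance at most $CB\min(K^{-1/4},|u-v|^{1/4})$. Dudley's entropy bound shows that it is continuous and that

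$$
E\sup_{|u|\le1}\Big|\sum_{k>K}\sqrt{w_k}\,J_k\cdot u^{\otimes k}\Big|\le\eta_K\sqrt{Bp},\qquad K\ge1, \tag{A.1}
$$

where the finite constants $\eta_K$ do not depend on $p$ and tend to zero.

Next, let $F$ be an almost surely finite supremum of countably many jointly Gaussian variables, with arbitrary means and with variances at most $\sigma^2$. Then

$$
P(|F-EF|>x\sigma)\le2e^{-x^2/2}. \tag{A.2}
$$

We also quote Theorems 1 and 2 of Chen and Sen (2017).

GROUND STATE FORMULA. *Let $\zeta$ be a nonzero polynomial with nonnegative coefficients and $\zeta(0)=\zeta'(0)=0$. The expected maximum on $S$ of the centered Gaussian process with covariance $\zeta(u\cdot v)$, divided by $\sqrt p$, converges to*

$$
\mathcal Q(\zeta)=\min_\phi\ \frac12\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)\,dq .
$$

*The minimum is over functions $\phi(q)=\phi(0)-\int_0^q\alpha$ with $\phi(1)>0$, where $\alpha$ is nonnegative, nondecreasing and right-continuous on $[0,1)$. For the minimizer, put $\Psi(q)=\zeta'(q)-\int_0^q\phi^{-2}$ and $\psi(q)=\int_q^1\Psi$. Then $\Psi(1)=0$, $\psi\ge0$, and the measure $d\alpha$ is carried by $\{\psi=0\}$.*

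For a polynomial $g(q)=\sum_kc_kq^k$, with odd degrees $k\ge3$, write

$$
\ell H(u)=\sum_kc_ka_k^{-1/2}J_k\cdot u^{\otimes k},\qquad \tilde g(q)=\sum_kc_k^2a_k^{-1}q^k.
$$

Translating each $J_k$ by $c_ka_k^{-1/2}u^{\otimes k}$, where $u\in S$, adds the function $g_u(w)=g(u\cdot w)$ to $H$. This translation has squared length $\tilde g(1)$, and its inner product with $(J_k)$ is $\ell H(u)$.

**LEMMA A.1.** *For each $\varepsilon_1\in(0,1)$ there is such a polynomial $g$, nonincreasing on $[\varepsilon_1,1]$, with*

$$
P\{\ell H(u(H))\le c_0\sqrt p\}\le Ce^{-cp}.
$$

*The polynomial and the positive constants $c_0,c,C$ depend only on $\varepsilon_1$.*

PROOF. Let $\xi_K$ be the truncation of $\xi$ at degree $K\ge3$, and let $\phi,\alpha$ give the minimum in $\mathcal Q(\xi_K)$. By (A.1), $1/\phi(0)\le2\mathcal Q(\xi_K)\le C$. Thus $\phi(0)\ge c$ uniformly in $K$.

We claim that $\alpha(0)\ge\phi(0)/3$. Every zero of $\psi$ in $(0,1]$ is a zero of $\Psi$. Also $\Psi<0$ immediately to the right of 0, since $\xi_K'(q)=O(q^2)$. Hence $\psi$ has a smallest positive zero $q_1\le1$, and $\alpha=\alpha(0)$ on $[0,q_1)$. The relations $\Psi(q_1)=0$ and $\int_0^{q_1}\Psi=\psi(0)\ge0$ give

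$$
\xi_K'(q_1)=\frac{q_1}{\phi(0)\phi(q_1)},\qquad \xi_K(q_1)\ge\frac{q_1^2}{2\phi(0)^2}.
$$

Since $q\xi_K'(q)\ge3\xi_K(q)$ on $[0,1]$, we get $\phi(q_1)\le2\phi(0)/3$. This proves the claim.

Choose a smooth nondecreasing $g_0$ on $[0,1]$ with $g_0(0)=0$, $g_0(1)=1$, and $g_0'$ compactly supported in $(0,\varepsilon_1)$. Take $\eta>0$ with $\eta(1+2/\varepsilon_1)\le1/6$. By the Weierstrass theorem, there is an odd polynomial $h$ within $\eta$ of $g_0''$ on $[0,1]$. Define $g$ by

$$
g(0)=g'(0)=0,\qquad g''(q)=h(q)-2\eta q/\varepsilon_1 .
$$

On $[\varepsilon_1,1]$ we have $g'(q)\le\eta q-\eta q^2/\varepsilon_1\le0$. Moreover $|g''-g_0''|\le1/6$ on $[0,1]$, so

$$
\int_0^1g''\phi\ \ge\ \int_0^1g_0'\alpha-\frac{\phi(0)}6\ \ge\ \frac{\phi(0)}6 .
$$

The polynomial $g$ does not depend on $K$.

Put $\tau=1/(6\tilde g'(1))$. The field $H-\tau\ell H$ has covariance function $\xi-2\tau g+\tau^2\tilde g$. For $K>\deg g$, using $\phi$ as a trial function gives

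$$
\mathcal Q(\xi_K-2\tau g+\tau^2\tilde g)\le\mathcal Q(\xi_K)-\frac{\tau\phi(0)}6+\frac{\tau^2\phi(0)\tilde g'(1)}2=\mathcal Q(\xi_K)-\frac{\tau\phi(0)}{12}.
$$

Fix $K$ so large that the truncation errors in (A.1) are small compared with this gap. Then, for all large $p$,

$$
EM-E\max_S(H-\tau\ell H)\ge c\sqrt p.
$$

Finally, $\tau\,\ell H(u(H))\ge M-\max_S(H-\tau\ell H)$. Apply (A.2) to both maxima, and enlarge $C$ to cover bounded $p$. □

PROOF OF LEMMA 3.1. Take $g$ from Lemma A.1 with $\varepsilon_1=\varepsilon^2/2$. Put $\gamma^2=\tilde g(1)$ and $z=c_0\sqrt{sp}/2$.

First replace $S$ by a finite subset $\mathcal N$, and let $v$ be the maximizer of $H_1$ on $\mathcal N$. For $u\in\mathcal N$, define

$$
\begin{aligned}
E_u&=\{u\text{ maximizes }H\text{ on }\mathcal N,\ |u\cdot v|>\varepsilon,\ \ell H(u)>c_0\sqrt p,\ \ell G_1(u)<z\},\\
B_u&=\{|u\cdot v|>\varepsilon,\ H(u)>H(w)\text{ for all }w\in\mathcal N\setminus\{u\}\text{ with }u\cdot w\ge\varepsilon_1\}.
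\end{aligned}
$$

Few of the events $B_u$ can occur together. If $B_u$ and $B_w$ occur and $u\ne w$, then $u\cdot w<\varepsilon^2/2$. Suppose that $m$ such points have inner product greater than $\varepsilon$ with $v$. The squared length of their sum lies between $m^2\varepsilon^2$ and $m+m^2\varepsilon^2/2$, so $m\le2/\varepsilon^2$. This is the argument of the Johnson bound in coding theory. Applying it also to $-v$ gives $\sum_uP(B_u)\le4/\varepsilon^2$.

Put $x=z/\gamma^2$. Keep $H_1$ fixed and replace $\tilde G_1$ by $\tilde G_1-xg_u$. By (3.1), this replaces $H$ by $H-x\sqrt s\,g_u$. Since $g\ge g(1)$ on $[\varepsilon_1,1]$, the translation maps $E_u$ into $B_u$, apart from ties, which have probability zero. On $E_u$ we also have

$$
\ell\tilde G_1(u)=\sqrt s\,\ell H(u)-\rho\,\ell G_1(u)\ge z.
$$

As $\tilde G_1$ is independent of $H_1$, the Cameron–Martin formula yields

$$
P(B_u)\ge E\big[I(E_u)\exp\{x\,\ell\tilde G_1(u)-x^2\gamma^2/2\}\big]\ge e^{z^2/(2\gamma^2)}P(E_u).
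$$

Therefore $\sum_uP(E_u)\le4\varepsilon^{-2}e^{-z^2/(2\gamma^2)}$.

Now let $\mathcal N$ increase to a dense subset of $S$. The two maximizers converge almost surely to $u(H)$ and $u(H_1)$. By Fatou's lemma, the same bound holds for the probability that

$$
|u(H)\cdot u(H_1)|>\varepsilon,\qquad \ell H(u(H))>c_0\sqrt p,\qquad \ell G_1(u(H))<z.
$$

The second condition fails with probability at most $Ce^{-cp}$. The third fails with probability at most $e^{-z^2/(2\gamma^2)}$, because $G_1$ is independent of $H$. Since $z^2=c_0^2sp/4$, the lemma follows. □

PROOF OF LEMMA 3.2. We derive an identity from infinitesimal rotations, of the kind called a Ward identity in physics. We then bound its error term by a moment of $R$ of order greater than two.

*Step 1: the identity.* Fix $b>0$. Given the fields, draw $u_1,u_2$ from the density on $S$ proportional to $e^{bH_1}$, and $v_1,v_2$ from the density proportional to $e^{bH_2}$, all independently. Let $\langle\cdot\rangle$ denote the average over these draws. Put

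$$
R_{ij}=u_i\cdot v_j,\qquad r=\max_{i,j}|R_{ij}|,\qquad d=u_1-u_2,\qquad\tilde d=v_1-v_2 .
$$

For a function $F(u,v)$, write $\Delta F=\sum_{i,j}(-1)^{i+j}F(u_i,v_j)$.

Let $A$ range over the $\binom p2$ standard antisymmetric matrices that generate rotations of the coordinate planes. Let $u\wedge v$ be the vector with entries $u\cdot Av$. Then $\sum_AA^2=-(p-1)I_p$, and

$$
(u\wedge v)\cdot(\bar u\wedge\bar v)=(u\cdot\bar u)(v\cdot\bar v)-(u\cdot\bar v)(\bar u\cdot v). \tag{A.3}
$$

Replace $H_2$ by $H_2\circ e^{tA}$. We differentiate $E\langle R_{11}\,u_1\cdot Av_1\rangle$ at $t=0$ in two ways.

First, the replacement changes $v_1$ into $e^{-tA}v_1$. The derivative is therefore

$$
-E\langle(u_1\cdot Av_1)^2+R_{11}\,u_1\cdot A^2v_1\rangle,
$$

whose sum over $A$ is $pE\langle R_{11}^2\rangle-1$.

Second, the replacement preserves the law of each field and changes their cross-covariance into $\rho^2\xi(u\cdot e^{tA}v)$. We differentiate the Gaussian expectation with respect to this covariance and sum over $A$. Equating the two answers gives

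$$
pE\langle R_{11}^2\rangle-1=\rho^2b^2\,E\Big\langle R_{11}\,(u_1\wedge v_1)\cdot\Delta\big[\xi'(u\cdot v)\,u\wedge v\big]\Big\rangle. \tag{A.4}
$$

To justify the calculation, perform it with the series (2.1) truncated at degree $K$, where everything is smooth and finite-dimensional. Then let $K\to\infty$, using (A.1) and the bound $|\xi_K'(u\cdot v)|\,|u\wedge v|\le1$.

*Step 2: bounding the right side.* We show that the expectation on the right of (A.4) is at most

$$
C\,E\big\langle r^{9/4}(|d|\,|\tilde d|)^{3/4}\big\rangle. \tag{A.5}
$$

Write $\xi'(q)=q^2/2+\omega(q)$. The coefficients of $(1-q^2)^{-1/2}$, as a series in $q^2$, decrease. Hence $0\le\omega(q)\sqrt{1-q^2}\le q^4$.

By exchangeability of $u_1,u_2$ and of $v_1,v_2$, the contribution of $\omega$ equals

$$
\tfrac14E\big\langle\Delta[(u\cdot v)\,u\wedge v]\cdot\Delta[\omega(u\cdot v)\,u\wedge v]\big\rangle.
$$

The entries of $(u\cdot v)\,u\wedge v$ are entries of the commutator of $uu^T$ and $vv^T$. By bilinearity, the first factor has length at most $C|d||\tilde d|$. The second has length at most $4r^4$. This contribution is therefore bounded by (A.5).

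By (A.3), the contribution of $q^2/2$ is

$$
\tfrac12E\langle\Theta(u_1,u_2)\cdot\Theta(v_1,v_2)\rangle-\tfrac12E\langle R_{11}\Delta h\rangle,
$$

where

$$
\Theta(u_1,u_2)=u_1\otimes\{u_1^{\otimes2}-(u_1\cdot u_2)u_2^{\otimes2}\},\qquad h(u,v)=(u\cdot v)^2(u_1\cdot v)(u\cdot v_1).
$$

For $u$ in the segment $[u_1,u_2]$ and $v$ in the segment $[v_1,v_2]$, each of the four factors of $h$ is at most $r$ in absolute value. A mixed derivative affects at most two of them. Hence $|R_{11}\Delta h|\le Cr^3|d||\tilde d|$, as required.

For the remaining term, write $\Theta=\Theta_1+\Theta_2+\Theta_3$, with

$$
\Theta_1=u_1\otimes d\otimes u_1,\qquad\Theta_2=u_1\otimes u_2\otimes d,\qquad\Theta_3=\tfrac12|d|^2\,u_1\otimes u_2\otimes u_2 .
$$

Given $H$, the pairs $(u_1,u_2)$ and $(v_1,v_2)$ are i.i.d. Thus

$$
\begin{aligned}
E\langle\Theta(u_1,u_2)\cdot\Theta(v_1,v_2)\rangle
&=E\big|E[\langle\Theta\rangle\mid H]\big|^2\le3\sum_{l=1}^3E\big|E[\langle\Theta_l\rangle\mid H]\big|^2\\
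&=3E\big\langle(R_{11}^2+R_{11}R_{22})\,d\cdot\tilde d+\tfrac14|d|^2|\tilde d|^2R_{11}R_{22}^2\big\rangle .
\end{aligned}
$$

Since $|d\cdot\tilde d|\le\min(4r,|d||\tilde d|)\le Cr^{1/4}(|d||\tilde d|)^{3/4}$, this too is bounded by (A.5).

By exchangeability, we may replace $r$ by $|R_{11}|$ in (A.5) at the cost of a factor 4.

*Step 3: removing $b$.* Define $\Lambda H(u)=\sum_kk^{1/8}\sqrt{a_k}\,J_k\cdot u^{\otimes k}$, to which (A.1) applies. Its covariance with $H(v)$ is $\chi(u\cdot v)$, where $\chi(q)=\sum_kk^{1/8}a_kq^k$. Keeping the terms with $k\ge1/(1-q)$ shows that

$$
\chi(1)-\chi(q)\ge c(1-q)^{3/8},\qquad-1\le q\le1.
$$

In particular, $|d|^{3/4}\le C\{\chi(1)-\chi(u_1\cdot u_2)\}$, and similarly for $\tilde d$. Gaussian integration by parts in $G_1$ and in $G_2$ gives

$$
\begin{aligned}
&sb^2E\big\langle|R_{11}|^{9/4}\{\chi(1)-\chi(u_1\cdot u_2)\}\{\chi(1)-\chi(v_1\cdot v_2)\}\big\rangle\\
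&\qquad=E\big\langle|R_{11}|^{9/4}\,\Lambda G_1(u_1)\,\Lambda G_2(v_1)\big\rangle .
\end{aligned}
$$

Combine this with (A.4) and (A.5), and let $b\to\infty$. The two sampling distributions concentrate at the unique maximizers, so dominated convergence gives

$$
ER^2\le\frac1p+CE\{|R|^{9/4}|\Lambda_1\Lambda_2|\},\qquad\Lambda_i=\frac{\Lambda G_i(u(H_i))}{\sqrt{sp}}.
$$

By (3.1),

$$
|\Lambda_i|\le p^{-1/2}\sup_S|\Lambda H_i|+(sp)^{-1/2}|\Lambda\tilde G_i(u(H_i))|.
$$

The variable $\Lambda\tilde G_i(u(H_i))$ is centered normal with bounded variance. Since $1\le sp\le p$, (A.1) and (A.2) give $E\Lambda_i^4\le C$ and $P(|\Lambda_i|>C)\le Ce^{-sp}$ for a sufficiently large $C$. Consequently, for every $\varepsilon\in(0,1)$,

$$
ER^2\le\frac1p+C_1\varepsilon^{1/4}ER^2+C_1P(|R|>\varepsilon)+Ce^{-sp/2},
$$

where $C_1$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $C_1\varepsilon^{1/4}\le1/2$ and apply Lemma 3.1. □

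PROOF OF LEMMA 3.3. We show that certain averaged maxima are almost unchanged by a rotation in one plane, simultaneously for a net of planes.

*Step 1: the event.* Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace. The fields $H^0(u)=H(u-\Pi u)$ and $H-H^0$ are uncorrelated, and hence independent. The second has covariance

$$
K_\Pi(u,v)=\xi(u\cdot v)-\xi(u\cdot v-\Pi u\cdot\Pi v).
$$

For a unit vector $a$ in the plane and $\sigma>0$, let $\mathcal C(a,\sigma)$ be the class of positive measures $\mu$ on $S$ satisfying

$$
\mu(S)\le4\sqrt p,\qquad\int a\cdot u\,\mu(du)\ge\frac1{12},\qquad\iint K_\Pi\,d\mu\,d\mu\le\sigma^2.
$$

When this class is nonempty, put

$$
F(a,\sigma,m)=\sup_{\mu\in\mathcal C(a,\sigma)}\int(H-m)\,d\mu,\qquad m\in R.
$$

The supremum may be taken over a countable weakly dense subclass. Conditionally on $H^0$, it therefore satisfies (A.2).

A rotation in the plane fixes $H^0$, preserves the law of $H-H^0$, and permutes the classes $\mathcal C(a,\sigma)$. Thus neither their nonemptiness nor $E[F(a,\sigma,m)\mid H^0]$ depends on $a$. For unit vectors $a,e$ in the plane, it follows that

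$$
P\{|F(e,\sigma,m)-F(a,\sigma,m)|>2x\sigma\}\le4e^{-x^2/2}. \tag{A.6}
$$

Let $\mathcal N$ be a $1/p$-net of $S$ with at most $(3p)^p$ points. For each pair $e,\bar e\in\mathcal N$, fix a plane containing both and an orthonormal basis $e,e^\perp$ of that plane. Apply (A.6) to all these pairs and to

$$
a\in\{\pm e,\pm e^\perp\},\qquad \sigma\in\{2^j:j\in\mathbb Z\}\cap[1/p,p],\qquad m\in\{0,1/p,2/p,\dots,p\}.
$$

There are at most $e^{Cp\log p}$ choices. For large $p$, with probability at least $1-e^{-p}$, we have $0\le M\le p$ and, for every choice with nonempty classes,

$$
F(e,\sigma,m)\ge F(a,\sigma,m)-C\sigma\sqrt{p\log p}. \tag{A.7}
$$

The rest of the proof is deterministic on this event.

*Step 2: a measure in one of the classes.* Fix $\nu$ and $y\ne0$. Choose $e\in\mathcal N$ within $1/p$ of $-y/|y|$.

For $p\ge3$, the density of $\sqrt p\,U$ is at most $(2\pi)^{-1/2}$, so $P\{|U|\ge1/(2\sqrt p)\}\ge1/2$. Averaging over a uniform direction and then passing to the net, we find $\bar e\in\mathcal N$ with

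$$
\nu\{u:|\bar e\cdot u|\ge1/(4\sqrt p)\}\ge1/2.
$$

Let $\Pi$ belong to the pair $e,\bar e$. For some $a\in\{\pm e,\pm e^\perp\}$, the set

$$
B=\{u:|\Pi u|\ge1/(4\sqrt p),\ a\cdot u\ge|\Pi u|/\sqrt2\}
$$

has $\nu(B)\ge1/8$. Define $\mu(du)=I_B(u)|\Pi u|^{-1}\nu(du)$. This measure satisfies the first two conditions in the definition of $\mathcal C(a,\sigma)$.

For the third condition, write $q=u\cdot v$ and $w=\Pi u\cdot\Pi v$. If $|q|\le1/2$, then

$$
|K_\Pi(u,v)|\le C|w|(q^2+w^2).
$$

For $|w|\le1/4$ this follows from the bound $\xi'(x)\le Cx^2$ on $[-3/4,3/4]$. For $|w|>1/4$ it follows from boundedness of $\xi$. If instead $|q|>1/2$ and $u,v\in B$, then $|K_\Pi(u,v)|\le Cp|\Pi u||\Pi v|$.

With $\Omega=\int uu^Td\nu$, we have, in the Hilbert–Schmidt norm,

$$
\iint w^2\,d\nu\,d\nu=\|\Pi\Omega\Pi\|_{HS}^2\le\|\Omega\|_{HS}^2=\iint q^2\,d\nu\,d\nu .
$$

These bounds give $\iint K_\Pi\,d\mu\,d\mu\le C\sigma(\nu)^2$. Also $1/p\le\sigma(\nu)^2\le p+1$, because $\Omega$ has trace 1. Hence $\mu\in\mathcal C(a,\sigma)$ for a grid value $\sigma\le C\sigma(\nu)$.

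*Step 3: conclusion.* Choose the grid value $m\in(M-1/p,M]$. Then

$$
F(a,\sigma,m)\ge\int(H-M)\,d\mu\ge-4\sqrt p\,D(\nu).
$$

By (A.7), some $\mu^*\in\mathcal C(e,\sigma)$ satisfies

$$
\int(H-M)\,d\mu^*\ge-4\sqrt p\,D(\nu)-C\sigma(\nu)\sqrt{p\log p}-1\ge-\frac{L(\nu)}{24},
$$

provided that $C_0$ is large enough. For large $p$,

$$
-\int y\cdot u\,\mu^*(du)\ge|y|\Big(\frac1{12}-\frac4{\sqrt p}\Big)\ge\frac{|y|}{24}.
$$

Adding the last two inequalities gives $\mu^*(S)\{\Phi(y)-M\}\ge(|y|-L(\nu))/24$. Since $0<\mu^*(S)\le4\sqrt p$, this proves (2.4). □

PROOF OF THEOREM 4.1. By equivariance, take $\theta=0$, $\beta=0$ and $\Sigma=I_p$. Constants may now depend on $f$.

*Step 1: linearization.* Under (L) and (R), respectively, define

$$
\begin{aligned}
Q_n(u,t)&=\sqrt{\frac\pi{2n}}\sum_i\operatorname{sgn}\{u\cdot(X_i-t/\sqrt n)\},\\
Q_n(u,t)&=\sqrt{\frac\pi{2n}}\sum_i\operatorname{sgn}\Big\{e_i-\frac{x_i\cdot t}{2f(0)\sqrt n}\Big\}\operatorname{sgn}(x_i\cdot u).
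\end{aligned}
$$

Under (R), put $X_i=\operatorname{sgn}(e_i)x_i$, which is standard normal, and $\hat t=2f(0)\sqrt n\,\hat\beta_n$. Under (L), let $\hat t/\sqrt n$ be any deepest point. Our bounds will hold for all these points simultaneously, and therefore for their centroid. Almost surely, no hyperplane contains more than $p$ of the $X_i$. Thus, in both models, $\hat t$ maximizes $\inf_uQ_n(u,t)$ to within $Cp/\sqrt n$.

The summands form a bounded class with uniform covering numbers at most $(C/\varepsilon)^{Cp}$, and so do their differences. Consider a subclass whose second moments are at most $\sigma^2$. By Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), the expected supremum of its centered empirical process is at most

$$
C\big\{\sigma\sqrt{p\log(C/\sigma)}+pn^{-1/2}\log(C/\sigma)\big\}. \tag{A.8}
$$

In particular, $\sup_{u,t}|Q_n-EQ_n|=O_P(\sqrt p)$.

Taylor's theorem gives $EQ_n(u,t)=-u\cdot t+O(|t|^2/\sqrt n)$. Also, $EQ_n(t/|t|,t)$ is a nonincreasing function of $|t|$. Comparison with $t=0$ now shows that $|\hat t|=O_P(\sqrt p)$.

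For $|t|=O(\sqrt p)$, apply (A.8) to the increments from $0$ to $t$, with $\sigma^2\asymp\sqrt{p/n}$. Uniformly over these $t$ and over $u\in S$,

$$
Q_n(u,t)=H_n(u)-(t-Z_n)\cdot u+O_P(\delta_n),
$$

where

$$
Z_n=\frac1{\sqrt n}\sum_iX_i,\qquad H_n(u)=\frac1{\sqrt n}\sum_i\Big\{\sqrt{\frac\pi2}\operatorname{sgn}(u\cdot X_i)-u\cdot X_i\Big\}.
$$

Define $\Phi_n(y)=\sup_u\{H_n(u)-y\cdot u\}$. Since $H_n$ is odd, comparison of $\hat t$ with $Z_n$ gives

$$
\Phi_n(\hat t-Z_n)\le\Phi_n(0)+O_P(\delta_n). \tag{A.9}
$$

*Step 2: smoothing.* Fix $K\ge1$. Put $\delta=K\delta_n$ and $r=K\log p+672\sqrt p\,\delta$. For a bounded function $x$ on $S$, let

$$
\Gamma(x)=\inf_{|y|=r}\sup_u\{x(u)-y\cdot u\}-\sup_ux(u).
$$

Theorem 2.2 gives

$$
P\{\Gamma(H)<7\delta\}\le P(L>K\log p)\le CK^{-2}. \tag{A.10}
$$

We transfer this bound to $H_n$ by Lindeberg's method with smoothed maxima, following Chatterjee (2006) and Chernozhukov, Chetverikov and Kato (2013). Let $\mathcal N$ be an $n^{-2}$-net of $S$ with $\log|\mathcal N|\le Cp\log n$. Put $b=2\delta^{-1}\log|\mathcal N|$, and define

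$$
F_y(x)=\frac1b\log\sum_{u\in\mathcal N}e^{b\{x(u)-y\cdot u\}},\qquad
\tilde\Gamma(x)=-\frac1b\log\sum_{y\in r\mathcal N}e^{-bF_y(x)}-F_0(x).
$$

The oscillations of $H_n$ and $H$ at distance $n^{-2}$ are $O_P(p\log n/\sqrt n)=o_P(\delta_n)$, by (A.8) and Dudley's bound. Discretizing the term $y\cdot u$ costs $O(rn^{-2})=o(\delta_n)$, and smoothing costs at most $\delta$. Hence, with probability tending to 1, $|\tilde\Gamma-\Gamma|\le2\delta$ at both $H_n$ and $H$.

Let $\pi_y$ be the probability vector on $\mathcal N$ proportional to the terms in $F_y(x)$. Let $w_y$, $y\in r\mathcal N$, be probabilities proportional to $e^{-bF_y(x)}$. Put $\pi^x=(\pi_0+\sum_yw_y\pi_y)/2$. Then $\pi^{x+h}\le e^{4b\|h\|_\infty}\pi^x$.

The $j$th derivative of $F_y$ in direction $h$ is $b^{j-1}$ times the $j$th cumulant of $h$ under $\pi_y$. Derivatives of the outer logarithm are likewise given by joint cumulants under $w$. The chain rule and Hölder's inequality give

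$$
|\partial_h^j\tilde\Gamma(x)|\le Cb^{j-1}\Big\{\sum_u\pi^x(u)h(u)^4\Big\}^{j/4},\qquad1\le j\le4.
$$

Choose a smooth $\varphi:R\to[0,1]$ that equals 1 on $(-\infty,4\delta]$ and 0 on $[5\delta,\infty)$, with $|\varphi^{(j)}|\le C\delta^{-j}$ for $j\le4$. Since $b\ge1/\delta$,

$$
\sup_{0\le t\le1}|\partial_h^4(\varphi\circ\tilde\Gamma)(x+th)|\le\frac{Cb^3}\delta\,e^{4b\|h\|_\infty}\sum_u\pi^x(u)h(u)^4. \tag{A.11}
$$

*Step 3: replacement.* The summands of $H_n$ are symmetric in law and have covariance $\xi(u\cdot v)/n$. Replace them one at a time by independent copies of $H/\sqrt n$. At each step the first three moments agree, and the sum $x$ of the other terms is independent of the term $h$ being exchanged.

For either kind of summand, $\sqrt n\,h(u)$ and $\sqrt{n/p}\,\|h\|_\infty$ have bounded sub-Gaussian norms. Since $b\sqrt{p/n}\le C\delta_n$, we get $E\{h(u)^4e^{4b\|h\|_\infty}\}\le Cn^{-2}$. By Taylor's theorem and (A.11),

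$$
|E\varphi(\tilde\Gamma(H_n))-E\varphi(\tilde\Gamma(H))|\le\frac{Cb^3}{n\delta}\le CK^{-4}.
$$

Together with (A.10), this yields $P\{\Gamma(H_n)\le2\delta\}\le CK^{-2}+o(1)$.

When $\Gamma(H_n)>2\delta$, convexity gives $\Phi_n(y)>\Phi_n(0)+2K\delta_n$ for all $|y|\ge r$. In view of (A.9),

$$
\lim_{K\to\infty}\limsup_{n\to\infty}P\big\{|\hat t-Z_n|\ge K(\log p+672\sqrt p\,\delta_n)\big\}=0,
$$

which proves both assertions. □
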